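# Sharp tail thresholds for the infinite-width limit of deep linear neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat, Colombo, Fernández-Real and Figalli showed that the predictor of a three-layer linear network has a deterministic infinite-width limit during training, the same for all subgaussian initializations of the middle layer. We determine exactly which laws of finite variance lead to this limit. For a generic step size, the first $\kappa$ steps of gradient descent converge to it if and only if the tail of the law is $o(x^{-4+8/(2\kappa+3)})$. The gradient flow converges to it if and only if the tail is $o(x^{-4}\log^4x)$. In particular, the limits of large width and small step size need not commute.

We also describe the flow for every law of finite variance: the predictor follows the infinite-width trajectory up to an explicit random time, and then jumps to the minimizer of least norm. At the critical tail we find the limit law of this time, and show that a single weight carries the jump. At every larger depth, the condition $o(x^{-4}\log^4x)$ is still sufficient, and $o$ cannot be replaced by $O$.

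## 1. Introduction

Infinite-width limits are useful in part because they forget the details of the initialization. For the Maximal Update Parameterization ($\mu$P) of [14], one of the few deep models with a fully understood limit is the three-layer linear network. Chizat, Colombo, Fernández-Real and Figalli [6] identified this limit with gradient descent (GD) on a deterministic network in $\ell^2$, and proved that the corresponding gradient flow selects the minimizer of least norm. They also observed that their proof covers any subgaussian law in the middle layer.

The limit only involves the variance of that law, so one might expect a finite variance to be enough. On the other hand, the proof bounds the operator norm of the middle layer, which requires about four moments. This leads to three questions:

- What is the weakest assumption under which the limit holds?
- Is the assumption the same in discrete and in continuous time?
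- How does a wide network train when the assumption fails?

We answer these questions completely for three layers, with the square loss and Gaussian outer layers. Neither natural guess is right. Finite variance does not suffice even for one step of GD, while the flow can converge although the operator norm diverges. For deeper networks we prove the same sufficient condition for the flow and give an example showing that it is sharp, but we do not obtain a characterization.

### 1.1. Related work and other universality results

The closest results are those of [6], for subgaussian weights, and of Golikov and Yang [10], who treat finitely many steps of general architectures when all moments are finite. For approximate message passing with Lipschitz nonlinearities, Dwivedi and Kim [9] recently reduced the requirement to four moments. In continuous time, universality is known under exponential or subgaussian tails for systems coupled through a random matrix [8, 13]. For recurrent networks with a bounded nonlinearity, finite variance is conjectured to suffice [13]. All these tail conditions are sufficient ones, and we are not aware of an earlier necessary and sufficient condition for training dynamics.

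In random matrix theory, the model for such a condition is the theorem of Lee and Yin [12]: Wigner matrices have Tracy–Widom fluctuations exactly when the tail is $o(x^{-4})$. For heavier tails the largest entries create the largest singular values [1]. We borrow from this literature the splitting of a matrix into a bounded part and a sparse part.

Two other ingredients have precedents. Equations with memory like (3.3) below are standard in dynamical mean-field theory [4, 5]. The amplification of a fluctuation of size $m^{-1/2}$ in about $\log m$ steps is familiar from the power method; see [15, Proposition 6.8] for an instance in wide networks.

### 1.2. Organization of the paper

Section 2 states the three-layer results, and Section 3 collects the facts we need about singular values. Gradient descent is treated in Section 4, the gradient flow in Section 5, and deeper networks in Section 6.

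## 2. Presentation of the main results

### 2.1. Setting

Let $\zeta$ be a real random variable with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$. Let $X$ be an $m\times m$ matrix whose entries are independent copies of $\zeta/\sqrt m$. The parameters are $\theta=(A,G,B)\in\mathbb R^{m\times d}\times\mathbb R^{m\times m}\times\mathbb R^m$, the middle layer is $W=X+G$, and the predictor is
$$\lambda_X(\theta)=A^\top W^\top B\in\mathbb R^d.$$
Initially $G=0$, and the entries of $A$ and $B$ are $\mathcal N(0,1/m)$, independent of each other and of $X$.

We use the square loss, for data with finite second moments. Let $M$ be the second moment matrix of the inputs and $\lambda_*$ the risk minimizer of least norm. We assume $\lambda_*\neq0$. The excess risk and its gradient are
$$\mathcal E(\lambda)=\tfrac12(\lambda-\lambda_*)^\top M(\lambda-\lambda_*),\qquad \xi=M(\lambda-\lambda_*).$$
Training is driven by the vector field
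$$F_X(\theta)=-\nabla(\mathcal E\circ\lambda_X)(\theta)=-\big(W^\top B\xi^\top,\ B\xi^\top A^\top,\ WA\xi\big).\tag{2.1}$$
We write $\lambda^m_\kappa$ for the predictor along GD, $\theta_{\kappa+1}=\theta_\kappa+\tau F_X(\theta_\kappa)$, and $\lambda^m(t)$ for the predictor along the flow $\dot\theta=F_X(\theta)$. This is the $\mu$P model of [6, Section 2.2], with the outer layers divided by $\sqrt m$ and the increment of the middle layer divided by $m$.

### 2.2. Limit dynamics

The limit model is (2.1) on $\ell^2$, with $X$ replaced by the bounded operator
$$\Lambda_{ij}=\mathbf 1_{\{j=i+d\}}+\mathbf 1_{\{i=j+1\}},$$
started from $A=(e_1,\dots,e_d)$, $G=0$, $B=e_1$. Its quantities carry the superscript $\infty$. We use two results from [6]:

- If $\zeta$ is Gaussian, then $\lambda^m_\kappa\to\lambda^\infty_\kappa$ in probability for all $\tau$ and $\kappa$ [6, Theorem 2.2].
- The flow satisfies $\lambda^\infty(t)\to\lambda_*$ exponentially fast [6, Theorem 2.3].

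Along any of these flows, differentiation gives
$$\dot\lambda=-K\xi,\qquad K=|W^\top B|^2\,\mathrm{Id}+|B|^2A^\top A+(WA)^\top WA.\tag{2.2}$$
Thus $\xi^\infty$ solves a linear equation, starting from $\xi^\infty(0)=-M\lambda_*\ne0$, and never vanishes. The function
$$S(t)=\int_0^t|\xi^\infty(s)|\,ds$$
is therefore strictly increasing, and $S(\infty)<\infty$.

### 2.3. Main statements

In discrete time, each additional step requires a lighter tail.

**Theorem 2.1 (Threshold for gradient descent).** *Fix $\tau>0$ and $\kappa\ge1$, and let $\alpha_\kappa=4-\frac8{2\kappa+3}$. If*
$$\mathbb P(|\zeta|>x)=o(x^{-\alpha_\kappa})\quad\text{as }x\to\infty,\tag{2.3}$$
*then $\lambda^m_j\to\lambda_j^\infty$ in probability for all $j\le\kappa$. The converse holds provided $\xi_j^\infty\cdot\xi_{j+1}^\infty\ne0$ for $0\le j\le\kappa-2$. This proviso excludes only finitely many values of $\tau$.*

The first exponents are $12/5$, $20/7$ and $28/9$. For all but countably many $\tau$, the limit holds at every step if and only if $\mathbb E|\zeta|^p<\infty$ for all $p<4$. Continuous time requires more.

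**Theorem 2.2 (Threshold for the gradient flow).** *The following are equivalent:*

*(a) $\mathbb P(|\zeta|>x)=o(x^{-4}\log^4x)$ as $x\to\infty$;*

*(b) $\sup_{t\ge0}|\lambda^m(t)-\lambda^\infty(t)|\to0$ in probability;*

*(c) $\lambda^m(t)\to\lambda^\infty(t)$ in probability for some $t>0$.*

We deduce this from a description of the flow that needs no tail assumption. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $X$. With $\min\emptyset=\infty$, define
$$s_m=\min_{k:\ \sigma_k>5}\frac{\log(m/k)}{2\sigma_k},\qquad T_m=\begin{cases}S^{-1}(s_m)&\text{if }s_m<S(\infty),\\ \infty&\text{otherwise.}\end{cases}\tag{2.4}$$

**Theorem 2.3 (The jump).** *For every $\zeta$ with mean zero and variance one, and every $\varepsilon>0$,*
$$\sup_{0\le t\le T_m-\varepsilon}|\lambda^m(t)-\lambda^\infty(t)|+\sup_{t\ge T_m+\varepsilon}|\lambda^m(t)-\lambda_*|+\int_{T_m}^\infty\|\dot\theta(t)\|\,dt\longrightarrow0$$
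*in probability. Here $\|\cdot\|$ is the Euclidean norm, and terms over an empty set of times are zero.*

**Theorem 2.4 (The critical tail).** *Suppose that $x^4(\log x)^{-4}\,\mathbb P(|\zeta|>x)\to c\in(0,\infty]$. Then*
$$\mathbb P(T_m>t)\to\exp\big(-c\,S(t)^4\big)\qquad\text{for every }t>0.\tag{2.5}$$
*Suppose also that $c<\infty$. Let $(i,j)$ maximize $|X_{ij}|$, and let $\lambda^m_{\rm cut}(t)$ be the predictor obtained from the network at time $t$ by setting the weight $W_{ij}(t)$ to zero. Then, in probability,*
$$\sup_{t\ge0}|\lambda^m_{\rm cut}(t)-\lambda^\infty(t\wedge T_m)|\to0.\tag{2.6}$$

Some comments are in order.

(i) Heuristically, a singular direction with a large singular value $\sigma$ starts with amplitude $m^{-1/2}$. After $\kappa$ steps it contributes about $\sigma^{2\kappa+1}/m$ to the predictor, while along the flow its amplitude is multiplied by $e^{\sigma S(t)}$. The critical sizes of $\sigma$ are thus $m^{1/(2\kappa+1)}$ and $\log m$.

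(ii) If the tail is asymptotic to $x^{-4}\log^3x$, then $\sigma_1\to\infty$, yet the flow converges uniformly in time.

(iii) If the tail is asymptotic to $x^{-4}\log^5x$, the two limits do not commute. For every $t>0$,
$$\lim_{\tau\to0}\lim_{m\to\infty}\lambda^m_{\lfloor t/\tau\rfloor}=\lambda^\infty(t)\ \ne\ \lambda_*=\lim_{m\to\infty}\lim_{\tau\to0}\lambda^m_{\lfloor t/\tau\rfloor}.$$

(iv) If $c=\infty$, as for a normalized Student law with three degrees of freedom, then $T_m\to0$. The network fits the data instantly, and the total displacement of its parameters tends to zero despite the $\mu$P scaling.

(v) The selection of the minimizer of least norm survives for every law of finite variance, even when the trajectory does not.

## 3. The singular values of the middle layer

### 3.1. Notation and known results

We write $|\cdot|$ and $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. "With high probability" means with probability tending to one. Let $n_m=\#\{k:\sigma_k>5\}$, and let $X_{(1)}\ge X_{(2)}$ be the two largest of the numbers $|X_{ij}|$. Then
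$$\sigma_1\ge X_{(1)},\qquad \mathbb P\big(X_{(1)}\le x/\sqrt m\big)=\big(1-\mathbb P(|\zeta|>x)\big)^{m^2}.\tag{3.1}$$

We use three standard facts.

**(R1)** The empirical law of the $\sigma_k$ converges weakly, in probability, to the quarter-circle law on $[0,2]$. If $\zeta$ is Gaussian, then $\sigma_1\to2$ in probability [2, Chapters 3 and 5].

In the next two, $Y$ is an $m\times m$ matrix with i.i.d. centered entries of variance at most $1/m$.

**(R2)** If $|Y_{ij}|\le b$, then $\mathbb P(\|Y\|_{\rm op}\ge4+t)\le2m\,e^{-t^2/(Cb^2)}$ for $t\ge0$, with $C$ universal [3, Section 3.4].

**(R3)** For $p\ge2$, we have $\mathbb E\sum_k\sigma_k(Y)^p\le C_p\,(m+m^2\,\mathbb E|Y_{11}|^p)$. This is the noncommutative Rosenthal inequality [11] for the sum $\sum_{i,j} Y_{ij}e_ie_j^\top$.

### 3.2. The modes

Write $X=O_1\operatorname{diag}(\sigma_k)O_2^\top$ with $O_1,O_2$ orthogonal. The isometry $(A,G,B)\mapsto(O_2^\top A,\,O_1^\top GO_2,\,O_1^\top B)$ turns the dynamics into those for $\operatorname{diag}(\sigma_k)$. It preserves the predictor and the conditional law of $\theta(0)$ given $X$.

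In Sections 4 and 5 we therefore take $X$ diagonal. The $k$-th *mode* is $w_k=(a_k,b_k)=(A^\top e_k,\,B\cdot e_k)\in\mathbb R^{d+1}$. We may assume $w_k(0)=\gamma_k/\sqrt m$, where $(\gamma_k)_{k\ge1}$ is a single sequence of independent standard Gaussian vectors, independent of the singular values.

Define linear maps of $\mathbb R^d\times\mathbb R$ by
$$H(\xi)(a,b)=-(b\,\xi,\ a\cdot\xi),\qquad D(\theta,\theta')(a,b)=\big((B\cdot B')(a\cdot\xi)\,\xi',\ (A\xi\cdot A'\xi')\,b\big).$$
Solving the equation for $G$ and substituting in (2.1) gives, for GD and for the flow respectively,
$$w_{k,\kappa+1}=\big(\mathrm{Id}+\tau\sigma_kH(\xi_\kappa)\big)w_{k,\kappa}+\tau^2\sum_{j<\kappa}D(\theta_j,\theta_\kappa)\,w_{k,j},\tag{3.2}$$
$$\dot w_k(t)=\sigma_kH(\xi(t))\,w_k(t)+\int_0^tD(\theta(s),\theta(t))\,w_k(s)\,ds.\tag{3.3}$$
The matrix $H(\xi)$ is symmetric, with operator norm $|\xi|$. For $\xi\neq0$, the unit vector $\nu(\xi)=(-\xi/|\xi|,1)/\sqrt2$ is an eigenvector with eigenvalue $|\xi|$, and $H(\xi)\le0$ on its orthogonal complement.

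### 3.3. The large singular values

**Lemma 3.1.** *If $\kappa=0$, or if $\kappa\ge1$ and (2.3) holds, then*
$$\frac1m\sum_k\sigma_k^{2\kappa+1}=O_{\mathbb P}(1),\qquad \frac1{m^2}\sum_k\sigma_k^{4\kappa+2}=o_{\mathbb P}(1).\tag{3.4}$$

*Proof.* The law of large numbers gives $\frac1m\sum_k\sigma_k^2\to1$, which settles $\kappa=0$.

For $\kappa\ge1$, put $y=m^{2/\alpha_\kappa}=m^{1/2+1/(2\kappa+1)}$. By (2.3), truncating $\zeta$ at $y$ leaves $X$ unchanged with high probability. The mean of the truncated matrix has rank at most one and norm at most $\sqrt m/y\le1$. For $p>\alpha_\kappa$, integrating the tail gives
$$\mathbb E|\zeta|^p\mathbf 1_{|\zeta|\le y}=o(y^{p-\alpha_\kappa})=o(y^pm^{-2}).$$
By (R3), the centered truncated matrix $Y$ satisfies $\mathbb E\sum_k\sigma_k(Y)^p\le Cm+o(m^{p/(2\kappa+1)})$. Take $p=2\kappa+1$ and $p=4\kappa+2$, both of which exceed $\alpha_\kappa$. ∎

**Lemma 3.2.** *Suppose that $\mathbb E|\zeta|^p<\infty$ for all $p<4$. Fix $\delta\in(0,1/10)$, and call an entry large if $|X_{ij}|>m^{-\delta}$. With high probability, there are at most $m^{5\delta}$ large entries, no two of them share a row or a column, and the matrix $X'$ obtained by setting them to zero satisfies $\|X'\|_{\rm op}\le5$.*

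*Proof.* An entry is large with probability $p_m\le m^{-2+4\delta+o(1)}$. The first two claims follow from $m^2p_m=o(m^{5\delta})$ and $m^3p_m^2\to0$. Since $X$ is centered,
$$\|\mathbb EX'\|_{\rm op}\le m\cdot m^{2\delta}\,\mathbb E|X_{11}|^3\to0.$$
Now apply (R2) to $X'-\mathbb EX'$ with $b=2m^{-\delta}$. ∎

On this event, Weyl's inequalities give
$$n_m\le m^{5\delta},\qquad |\sigma_1-X_{(1)}|\le5,\qquad|\sigma_2-X_{(2)}|\le5.\tag{3.5}$$

## 4. Proof of the threshold for gradient descent

Define the following moments of the initialization:
$$\mathfrak m_n=\sum_k\sigma_k^n\,\big(a_{k,0}a_{k,0}^\top,\ b_{k,0}^2\big)\quad(n\text{ even}),\qquad \mathfrak m_n=\sum_k\sigma_k^n\,b_{k,0}\,a_{k,0}\quad(n\text{ odd}).$$
In particular, $\lambda^m_0=\mathfrak m_1$.

**Lemma 4.1.** *For $\kappa\ge1$,*
$$\lambda^m_\kappa=P_\kappa+Q_\kappa\mathfrak m_{2\kappa}+R_\kappa\mathfrak m_{2\kappa+1},\qquad R_\kappa=\tau^{2\kappa}\,\xi_{\kappa-1}\xi_{\kappa-1}^\top\cdots\xi_0\xi_0^\top.$$
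*The vector $P_\kappa$ and the linear maps $Q_\kappa,R_\kappa$ are polynomials in $\mathfrak m_0,\dots,\mathfrak m_{2\kappa-1}$, with coefficients depending only on $\kappa,\tau,M,\lambda_*$.*

*Proof.* We show by induction that $w_{k,\kappa}=\sum_{n\le\kappa}\sigma_k^n\,\Phi_{\kappa,n}w_{k,0}$, where the matrices $\Phi_{\kappa,n}$ are polynomials in $\mathfrak m_0,\dots,\mathfrak m_{2\kappa-1}$ that do not depend on $k$. Moreover, they are block diagonal for even $n$ and block off-diagonal for odd $n$.

This is clear for $\kappa=0$. Suppose it holds up to $\kappa$. By the block structure, for $j\le\kappa$ the entries of $A_\kappa^\top A_j$ and $B_j\cdot B_\kappa$ are linear in $\mathfrak m_0,\dots,\mathfrak m_{j+\kappa}$, with coefficients that are polynomial in the $\Phi$'s. Next,
$$\lambda^m_\kappa=\sum_k\sigma_kb_{k,\kappa}a_{k,\kappa}-\tau\sum_{j<\kappa}(B_j\cdot B_\kappa)A_\kappa^\top A_j\xi_j.$$
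The first sum is linear in $\mathfrak m_1,\dots,\mathfrak m_{2\kappa+1}$ in the same sense, and the second involves no moment of order above $2\kappa-1$. This gives the stated form of $\lambda^m_\kappa$. Hence $\xi_\kappa$ is a polynomial in $\mathfrak m_0,\dots,\mathfrak m_{2\kappa+1}$, and (3.2) completes the induction.

Finally, $\Phi_{\kappa,\kappa}=\tau^\kappa H(\xi_{\kappa-1})\cdots H(\xi_0)$. If $(a',b')=H(\xi)(a,b)$, then $b'a'=\xi\xi^\top(ba)$. This identifies $R_\kappa$. ∎

*Proof of Theorem 2.1.*

**Step 1: Sufficiency.** Assume (3.4), let $n\le2\kappa+1$, and condition on the singular values. The variance of $\mathfrak m_n$ is at most $Cm^{-2}\sum_k\sigma_k^{2n}=o_{\mathbb P}(1)$. Its mean is zero for odd $n$, and equals $\frac1m\sum_k\sigma_k^n\,(\mathrm{Id},1)$ for even $n$. In the even case $n\le2\kappa$, so (R1) and the first bound in (3.4) show that $\frac1m\sum_k\sigma_k^n$ converges to the quarter-circle moment.

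Thus $\mathfrak m_0,\dots,\mathfrak m_{2\kappa+1}$ converge to the same constants as in the Gaussian case. By Lemma 4.1, so do $\lambda^m_0,\dots,\lambda^m_\kappa$.

**Step 2: Necessity.** By induction on $\kappa$, we may assume (3.4) with $\kappa-1$ in place of $\kappa$. By Step 1, $\mathfrak m_0,\dots,\mathfrak m_{2\kappa-1}$ converge and $R_\kappa\to R_\kappa^\infty$. The proviso gives $R_\kappa^\infty\ne0$. Conditional first and second moments also give
$$\mathfrak m_{2\kappa}=O_{\mathbb P}(\sigma_1),\qquad\mathfrak m_{2\kappa+1}=o_{\mathbb P}(\sigma_1^2).\tag{4.1}$$

Suppose that (2.3) fails. As the tail is monotone, $m^2\,\mathbb P(|\zeta|>m^{2/\alpha_\kappa})\not\to0$. By (3.1), along a subsequence the event $\Omega_m=\{\sigma_1^{2\kappa+1}\ge m\}$ has probability bounded below.

Change the sign of $b_{1,0}$, and mark the resulting quantities with a prime. This preserves the law of the model. It leaves the even moments unchanged, and subtracts $2\sigma_1^nb_{1,0}a_{1,0}$ from each odd moment $\mathfrak m_n$. On $\Omega_m$, the coefficients $P_\kappa,Q_\kappa,R_\kappa$ therefore change by $O_{\mathbb P}(\sigma_1^{2\kappa-1}/m)$. Using (4.1) for both models, we obtain on $\Omega_m$
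$$\lambda^m_\kappa-(\lambda^m_\kappa)'=\frac{2\sigma_1^{2\kappa+1}}m\Big(R_\kappa^\infty\,(m\,b_{1,0}a_{1,0})+o_{\mathbb P}(1)\Big).$$
The vector $R_\kappa^\infty(m\,b_{1,0}a_{1,0})$ is a fixed function of $\gamma_1$. It is almost surely nonzero and independent of $\Omega_m$. So the difference does not tend to zero in probability, and the two identically distributed predictors cannot converge to a constant.

Lastly, $\xi^\infty_j\cdot\xi^\infty_{j+1}$ is a polynomial in $\tau$ equal to $|M\lambda_*|^2>0$ at $\tau=0$. It has finitely many zeros. ∎

## 5. The gradient flow at and beyond the threshold

The main difficulty is the lower bound on the growth of the large modes. Once they affect the predictor, they could rotate $\xi$ fast enough to stop their own growth. We show that this cannot happen while the excess risk stays bounded away from zero.

### 5.1. Estimates that do not involve the operator norm

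For Lemmas 5.1 and 5.2, assume that $M$ is invertible. Write
$$E(t)=\mathcal E(\lambda^m(t)),\qquad N=|W^\top B|^2,\qquad S^m(t)=\int_0^t|\xi(s)|\,ds.$$
Constants may depend on $M$, $\lambda_*$ and a bound for $\|\theta(0)\|+\|XA(0)\|+|X^\top B(0)|$. They do not depend on $m$ or on $\|X\|_{\rm op}$.

The identity $\int_s^t\|\dot\theta\|^2=E(s)-E(t)$ shows that the flow is global, with
$$|\lambda^m|+|\xi|\le C,\qquad\int_s^t\|\dot\theta\|\le C\sqrt{t-s}.\tag{5.1}$$

**Lemma 5.1.** *On $[0,T]$,*
$$\sum_k\sigma_k^2|w_k|^2+|\dot\lambda^m|\le C_T(1+N),\qquad\int_s^tN|\xi|^2\le E(s)-E(t).\tag{5.2}$$
*Moreover, if $\|\theta\|\le\Theta$ on $[0,t]$, then*
$$|w_k(t)|\le e^{(\sigma_k+\Theta)S^m(t)}\,|w_k(0)|.\tag{5.3}$$

*Proof.* By (2.1),
$$\tfrac12\tfrac d{dt}\|WA\|^2=-\xi^\top A^\top A\lambda^m-B^\top WW^\top WA\xi,$$
$$\tfrac12\dot N=-|B|^2\,\lambda^m\cdot\xi-B^\top WW^\top WA\xi.$$
The cubic terms in $W$ agree. So $\|WA\|^2-N$ has a bounded derivative on $[0,T]$, and $\|WA\|^2\le N+C_T$. Together with (2.2) and the boundedness of $G$, this gives the first bound in (5.2). The second follows from $\|\dot A\|^2=N|\xi|^2$.

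Next, $\|D(\theta,\theta')\|_{\rm op}\le\Theta^2|\xi||\xi'|$. By (3.3), the function $y=e^{-\sigma_kS^m}|w_k|$ satisfies $\dot y\le\Theta^2|\xi|\int_0^t|\xi|y$ almost everywhere. Hence $y\le y(0)\cosh(\Theta S^m)$. ∎

The next lemma rests on the inequality $|W^\top B|\ge|\lambda|/\|A\|$, as does [6, Proposition 5.5].

**Lemma 5.2.** *Suppose that $E(t_0)\le\frac12\mathcal E(0)$, where $\mathcal E(0)$ is the excess risk of the zero predictor. Then, for $t\ge t_0$ and with constants that also depend on $t_0$,*
$$E(t)\le Ce^{-ct},\qquad\int_t^\infty\|\dot\theta\|\le C\sqrt{E(t)}.$$

*Proof.* For $t\ge t_0$ we have $|\lambda^m|\ge c$, so $\|\dot\theta\|\ge|W^\top B||\xi|\ge c\sqrt E/\|A\|$. If $E$ vanishes, the flow is stationary. Otherwise,
$$-\frac d{dt}\sqrt E=\frac{\|\dot\theta\|^2}{2\sqrt E}\ge c\,\frac{\|\dot\theta\|}{\|A\|}\ge c\,\frac d{dt}\log\|A\|.$$
Thus $\|A\|\le C$ on $[t_0,\infty)$. It follows that $-\frac d{dt}\sqrt E\ge c\|\dot\theta\|\ge c'\sqrt E$, which gives both claims. ∎

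For a curve $w$, write $w^*(t)=\max_{[0,t]}|w|$.

**Lemma 5.3 (Growth of a mode).** *Let $\eta:[0,T]\to\mathbb R^d\setminus\{0\}$ be continuous, $\Gamma\ge1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $\sigma\ge1/\delta$, $t_0\le T$, and a $C^1$ curve $w$ satisfies*
$$0<|w(0)|\le\Gamma\,|w(0)\cdot\nu(\eta(0))|,\qquad|\dot w-\sigma H(\eta)w|\le\delta\sigma w^*\ \text{ on }[0,t_0],$$
*then*
$$|w(t_0)|\ge\Gamma^{-1}|w(0)|\exp\Big(\sigma\int_0^{t_0}(|\eta|-\varepsilon)\Big).$$

*Proof.* Fix $\beta>0$ with $10\Gamma\beta\le\varepsilon$ and $19\Gamma\beta\le\min|\eta|$. Choose a $C^1$ curve $\tilde\eta$ with $\tilde\eta(0)=\eta(0)$ and $|\tilde\eta-\eta|\le\beta$, and put $\nu=\nu(\tilde\eta)$. Take $\delta\le\beta$ such that $\delta\max|\dot\nu|\le\beta$.

Write $w=z\nu+w^\perp$ with $w^\perp\perp\nu$. Up to a change of sign, $z(0)>0$. We have $|\dot w-\sigma H(\tilde\eta)w|\le2\beta\sigma w^*$ and $|\dot\nu|\le\beta\sigma$. The spectral properties of $H$ then give, almost everywhere,
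$$\dot z\ge\sigma|\tilde\eta|z-3\beta\sigma w^*,\qquad\tfrac d{dt}|w^\perp|\le3\beta\sigma w^*.$$
As long as $w^*\le3\Gamma z$, it follows that
$$\dot z\ge\sigma(|\eta|-10\Gamma\beta)z\ge9\Gamma\beta\sigma z\ge\tfrac d{dt}|w^\perp|.\tag{5.4}$$
So $z$ increases, and $|w^\perp|\le(\Gamma-1)z(0)+z\le\Gamma z$. This improves the bound to $w^*\le2\Gamma z$. By continuity, (5.4) holds on all of $[0,t_0]$, and we integrate its first inequality. ∎

### 5.2. The jump

We compare with a Gaussian network. Let $\bar\sigma_1\ge\dots\ge\bar\sigma_m$ be the singular values of an independent matrix with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\bar\theta$ and $\bar\lambda^m$ be the flow and the predictor for $\bar X=\operatorname{diag}(\bar\sigma_k)$, started from the same $\theta(0)$.

**Lemma 5.4.** *In probability,*
$$\bar\sigma_1\to2,\qquad \frac{n_m}m\to0,\qquad\sum_k(\sigma_k-\bar\sigma_k)^2|w_k(0)|^2\to0,\qquad\bar\lambda^m\to\lambda^\infty\ \text{locally uniformly}.\tag{5.5}$$

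*Proof.* The first two claims follow from (R1). Both empirical laws converge to the quarter-circle law together with their second moments, hence in the quadratic Wasserstein distance. Thus $\frac1m\sum_k(\sigma_k-\bar\sigma_k)^2\to0$, and a conditional expectation gives the third claim.

When $\bar\sigma_1\le3$, the maps $F_{\bar X}$ and $\lambda_{\bar X}$ are bounded and Lipschitz on balls, uniformly in $m$. The same holds for $F_\Lambda$ and $\lambda_\Lambda$. By the energy identity, with high probability both flows stay in a fixed ball on $[0,T]$. Each is then within $C_T\tau$ of its Euler scheme for small $\tau$. Apply [6, Theorem 2.2] at fixed $\tau$, and let $\tau\to0$. ∎

*Proof of Theorem 2.3.* The proof has six steps. In the first five, $M$ is invertible.

**Step 1: Reduction to a deterministic sequence.** Put $\nu_0=\nu(-M\lambda_*)$. By the strong law of large numbers, and since $\gamma_1\cdot\nu_0\neq0$, almost surely there is a finite $\Gamma\ge1$ such that for all $k\ge1$,
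$$\sum_{j\le k}|\gamma_j|^2\le\Gamma k,\qquad\#\big\{j\le k:\ \Gamma|\gamma_j\cdot\nu_0|\ge1+|\gamma_j|\big\}\ge k/\Gamma.\tag{5.6}$$
Every subsequence of widths has a further subsequence along which (5.5) holds almost surely. So it suffices to prove convergence for a deterministic sequence satisfying (5.5) and (5.6).

Extracting again, we may assume that $\bar\sigma_1\le3$, $s_m\to s_*\in[0,\infty]$ and $T_m\to T_*\in[0,\infty]$. Then $S(T_*)=\min\{s_*,S(\infty)\}$. The constants of Section 5.1 are uniform along the sequence.

We will use the auxiliary predictor $\hat\lambda^m=\lambda_{\bar X}(\theta)$, which satisfies
$$\lambda^m-\hat\lambda^m=\sum_k(\sigma_k-\bar\sigma_k)\,b_ka_k.\tag{5.7}$$
By (5.5), both $\hat\lambda^m(0)$ and $\lambda^m(0)$ tend to zero.

**Step 2: Before the jump.** Let $T<T_*$, and choose $S(T)<s<s'<s''<s_*$. We claim that
$$\Delta_m^2:=\sum_k(\sigma_k-\bar\sigma_k)^2e^{2s\sigma_k}|w_k(0)|^2\to0.$$
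The terms with $k>n_m$ are handled by (5.5). For $k\le n_m$ and large $m$, definition (2.4) gives
$$(\sigma_k-\bar\sigma_k)^2e^{2s\sigma_k}\le Ce^{2s'\sigma_k}\le C(m/k)^q,\qquad q=s'/s''<1.$$
By (5.6) and summation by parts, these terms contribute at most $C(n_m/m)^{1-q}\to0$. This proves the claim.

Let $t_m=\sup\{t\le T:S^m(t)\le s\}$. On $[0,t_m]$, (5.3) gives
$$\|(X-\bar X)A\|+|(X-\bar X)B|\le C\Delta_m.\tag{5.8}$$
Hence $|\lambda^m-\hat\lambda^m|+\|F_X(\theta)-F_{\bar X}(\theta)\|\le C\Delta_m$. Since $F_{\bar X}$ is uniformly Lipschitz on balls, Grönwall's lemma yields
$$\|\theta-\bar\theta\|+|\lambda^m-\bar\lambda^m|\le C\Delta_m\quad\text{on }[0,t_m].$$
Therefore $S^m(t_m)\le S(T)+o(1)<s$, and $t_m=T$ for large $m$. Both $\lambda^m$ and $\hat\lambda^m$ converge to $\lambda^\infty$ uniformly on $[0,T]$.

**Step 3: The predictor has no jump while the risk is positive.** Let $T_*<T<\infty$. We want to show that $E(T)\to0$. Suppose instead that $E(T)\ge c>0$ along a subsequence. Then $|\xi|$ is bounded below on $[0,T]$, and (5.2) gives
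$$\int_0^TN\le C,\qquad|\lambda^m(t)-\lambda^m(s)|\le C\big(t-s+E(s)-E(t)\big)\quad(s\le t\le T).\tag{5.9}$$
By (5.1), the functions $\hat\lambda^m$ are equicontinuous. We may assume that they converge uniformly on $[0,T]$ to a continuous function $\hat\lambda$.

Fix $R\ge5$ and split the sum (5.7). The terms with $\sigma_k\le R$ tend to zero uniformly, by (5.3), (5.5) and Cauchy–Schwarz. The others are bounded by
$$R^{-1}\sum_k\sigma_k^2|w_k|^2\le C(1+N)/R.$$
Integrating and letting $R\to\infty$, we find $\lambda^m\to\hat\lambda$ in $L^1(0,T)$. Along a subsequence, convergence holds almost everywhere. It also holds at $0$. Fix a point $T'\in(T_*,T)$ at which it holds.

The monotone functions $E$ converge to the continuous function $\mathcal E(\hat\lambda)$ on a dense subset of $[0,T']$ that contains both endpoints. They therefore converge uniformly. By (5.9), $\lambda^m\to\hat\lambda$ uniformly on $[0,T']$ as well.

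Consequently $\xi$ converges uniformly on $[0,T']$ to a continuous, nowhere vanishing function $\eta$. By Steps 1 and 2, $\eta=\xi^\infty$ on $[0,T_*]$. Hence
$$\int_0^{T'}|\eta|>S(T_*)=s_*.$$

**Step 4: After the jump.** Choose $s$ with $s_*<s<\int_0^{T'}|\eta|$, and let $k=k_m$ attain the minimum in (2.4). Since $k\le n_m=o(m)$ and $s_m$ is bounded, $\sigma_k\to\infty$. By (3.3), uniformly in $j\le k$,
$$|\dot w_j-\sigma_jH(\eta)w_j|\le\big(\sigma_j\sup|\xi-\eta|+C\big)w_j^*=o(\sigma_j)\,w_j^*\quad\text{on }[0,T'].$$
Lemma 5.3 applies to every index $j\le k$ counted in (5.6), and gives $|w_j(T')|\ge\Gamma^{-2}m^{-1/2}e^{s\sigma_k}$. Summing the squares,
$$\|\theta(T')\|^2\ge\Gamma^{-5}\,\frac km\,e^{2s\sigma_k}=\Gamma^{-5}e^{2(s-s_m)\sigma_k}\to\infty.$$
This contradicts (5.1). Hence $E(T)\to0$ for every $T>T_*$.

**Step 5: Conclusion for invertible $M$.** If $T_*<\infty$, then Steps 2 and 4 and the monotonicity of $E$ show that the two suprema in the theorem tend to zero. If $T_*=\infty$, then Step 2, the monotonicity of $E$ and $\lambda^\infty(t)\to\lambda_*$ give $\lambda^m\to\lambda^\infty$ uniformly on $[0,\infty)$, with the same conclusion.

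In both cases Lemma 5.2 applies for large $m$, with $t_0$ independent of $m$. We can take any $t_0>T_*$ in the first case, and any large $t_0$ in the second. Together with (5.1), it gives
$$E(t)\le Ce^{-ct},\qquad\int_0^\infty\|\dot\theta\|\le C,\qquad\lim_{T\to T_*}\limsup_{m\to\infty}\int_T^\infty\|\dot\theta\|=0.\tag{5.10}$$
By (5.10) and (5.1), the integral in the theorem also tends to zero. For the random model, we have shown in addition that $\int_0^\infty\|\dot\theta\|=O_{\mathbb P}(1)$.

**Step 6: Singular $M$.** Split $A=(A^\parallel,A^\perp)$ according to $\mathbb R^d=\operatorname{ran}M\oplus\ker M$. The variables $(A^\parallel,G,B)$ follow a closed flow, to which the previous steps apply. The block $A^\perp$ is constant in time and independent of that flow.

The component of $\lambda^m$ in $\ker M$ is $(A^\perp)^\top g$, with $g=W^\top B$. Averaging over $A^\perp$ only,
$$\mathbb E_{A^\perp}\sup_t|(A^\perp)^\top g(t)|\le\sqrt{\frac dm}\Big(|g(0)|+\int_0^\infty|\dot g|\Big)=O_{\mathbb P}\Big(\frac{1+\sigma_1}{\sqrt m}\Big).$$
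This tends to zero, because $(\sigma_1-\bar\sigma_1)^2/m\to0$ by the proof of Lemma 5.4. Applied to Gaussian $\zeta$, this estimate and Lemma 5.4 also show that $\lambda^\infty$ coincides with the limit predictor of the problem restricted to $\operatorname{ran}M$. ∎

### 5.3. From the jump time to the tail

Put $h(x)=x^4(\log x)^{-4}\,\mathbb P(|\zeta|>x)$ and $u_m=2X_{(1)}/\log m$. For $u>0$, let $x_m=\frac u2\sqrt m\log m$. By (3.1), and since $\log x_m\sim\frac12\log m$,
$$\mathbb P(u_m\le u)=\Big(1-\frac{(1+o(1))\,h(x_m)}{u^4m^2}\Big)^{m^2}.\tag{5.11}$$
Taking $k=1$ in (2.4) shows that, for every law,
$$1/s_m\ge u_m-10/\log m.\tag{5.12}$$
If $h$ is bounded at infinity, then (3.5) applies. For every $\delta\in(0,1/10)$, with high probability,
$$(1-5\delta)/s_m\le u_m+10/\log m.\tag{5.13}$$

*Proof of Theorem 2.2.* Under (a), equations (5.11) and (5.13) give $s_m\to\infty$ in probability. So $T_m=\infty$ with high probability, and Theorem 2.3 gives (b). Clearly (b) implies (c).

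Suppose that (a) fails. The tail is monotone and $x_{m+1}/x_m\to1$, so $h(x_m)\not\to0$ for any $u$. By (5.11) and (5.12), $\limsup_m\mathbb P(T_m<t/2)>0$ for every $t>0$. On this event, Theorem 2.3 gives $\lambda^m(t)=\lambda_*+o_{\mathbb P}(1)$. Since $\lambda^\infty(t)\ne\lambda_*$, (c) fails. ∎

*Proof of Theorem 2.4.* We have $\{T_m>t\}=\{1/s_m<1/S(t)\}$. So (2.5) follows from (5.11) and (5.12), together with (5.13) when $c<\infty$. We now prove (2.6).

**Step 1: A gap.** The points $2|X_{ij}|/\log m$ are independent, and the expected number of them above $u$ tends to $cu^{-4}$. They therefore converge to a Poisson process on $(0,\infty)$, whose two largest points are finite, positive and distinct. By (3.5), the event
$$\beta\log m\le\sigma_1\le\beta^{-1}\log m,\qquad\sigma_2\le(1-\beta)\sigma_1,\qquad n_m\le m^{\beta/2}\tag{5.14}$$
has probability arbitrarily close to one if $\beta>0$ is small and $m$ is large. We fix $\beta$ and work on this event.

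**Step 2: Only the first mode contributes.** We claim that
$$\sup_{t\ge0}\Big(|w_1(t)|+\big|\lambda^m(t)-\sigma_1b_1(t)a_1(t)-\lambda^\infty(t\wedge T_m)\big|\Big)\to0.\tag{5.15}$$
The components in $\ker M$ are $O_{\mathbb P}(\sigma_1/\sqrt m)$, as in Step 6 above. So we may assume that $M$ is invertible, and consider a deterministic sequence as in the proof of Theorem 2.3 that also satisfies (5.14). Then $0<s_*<\infty$.

For $T<T_*$, we know that $\hat\lambda^m\to\lambda^\infty$ uniformly on $[0,T]$, and that $w_1\to0$ there by (5.8). Both are Lipschitz functions of $\theta$ on balls. By (5.10), $\hat\lambda^m\to\lambda^\infty(\cdot\wedge T_*)$ and $w_1\to0$ uniformly on $[0,\infty)$.

It remains to discard the terms $k\ge2$ in (5.7). By (5.10) and dominated convergence, $S^m(\infty)\to S(T_*)\le s_*$. The terms with $k>n_m$ therefore vanish uniformly, by (5.3) and (5.5). Since $2\sigma_1s_m\le\log m$, (5.14) gives $2\sigma_2S^m(\infty)\le(1-\beta+o(1))\log m$. By (5.3) and (5.6),
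$$\sum_{2\le k\le n_m}\sigma_k|w_k(t)|^2\le C\sigma_1\,m^{1-\beta+o(1)}\,\frac{n_m}m\to0.$$
This proves (5.15).

**Step 3: The first mode is a single weight.** Return to the original coordinates, and let $\pm$ be the sign of $X_{ij}$. The sparse matrix $X-X'$ of Lemma 3.2 has top singular pair $(\pm e_i,e_j)$, with a gap of at least $\beta\sigma_1-10$.

By the Davis–Kahan theorem [7], a perturbation moves a simple top singular pair by at most a constant times its operator norm divided by the gap, up to a common sign. Since $\|X'\|_{\rm op}\le5$ and $\theta$ is bounded, uniformly in time
$$B\cdot e_i=\pm b_1+O_{\mathbb P}(1/\sigma_1),\qquad A^\top e_j=a_1+O_{\mathbb P}(1/\sigma_1),\qquad W_{ij}=\pm\sigma_1+O_{\mathbb P}(1).$$
The product of these three quantities is $\lambda^m-\lambda^m_{\rm cut}$. It equals $\sigma_1b_1a_1+O_{\mathbb P}(|w_1|+1/\sigma_1)$, so (2.6) follows from (5.15). ∎

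## 6. Multi-layer case

Fix $L\ge2$ and independent copies $X_1,\dots,X_L$ of $X$. The parameters are now $\theta=(A,G_1,\dots,G_L,B)$, with $W_\ell=X_\ell+G_\ell$ and
$$\lambda_X(\theta)=(W_L\cdots W_1A)^\top B.$$
Initialize as in Section 2.1, and let $\lambda^m(t)$ be the predictor along the gradient flow of $\mathcal E\circ\lambda_X$. The layers can no longer be diagonalized together, so we work directly with the large entries.

**Theorem 6.1.** *There is a deterministic continuous curve $\lambda^{\infty,L}$ such that $\lambda^m\to\lambda^{\infty,L}$ locally uniformly, in probability, whenever $\mathbb P(|\zeta|>x)=o(x^{-4}\log^4x)$. This convergence fails for some $\zeta$ with mean zero, variance one and $\mathbb P(|\zeta|>x)=O(x^{-4}\log^4x)$.*

*Proof.*

**Step 1: A reference flow.** Assume that all moments of order below four are finite, and use Lemma 3.2 with $\delta=1/20$. Replace each large entry of $X_\ell$ by an independent sample conditioned not to be large. The resulting matrices $X_\ell^\circ$ are independent of the positions and values of the large entries. With high probability, $\|X^\circ_\ell\|_{\rm op}\le6$.

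Write $\lambda_\circ$ for their predictor map and $\bar\theta$ for their flow. On balls, $\lambda_\circ$ and its first two differentials are bounded uniformly in $m$.

Let $\Pi$ be a fixed word in the matrices $X_\ell^\circ$ and their transposes. If $\zeta$ is bounded, then $\frac1m\operatorname{tr}\Pi$ converges in probability to a constant that does not depend on the law. This classical fact is also a special case of [10]. In general, compare with the matrices built from a standardized truncation $\zeta'$ of $\zeta$. All operator norms are at most $6$ with high probability, so the normalized traces differ by at most $C\|\zeta-\zeta'\|_{L^2}+o_{\mathbb P}(1)$. The limit is thus the same.

Expanding the iterations shows that the predictor after finitely many GD steps is a fixed polynomial in numbers $a^\top\Pi a'$, where $a,a'$ range over $B(0)$ and the columns of $A(0)$. Conditionally on the matrices,
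$$a^\top\Pi a'=\mathbf 1_{a=a'}\,\tfrac1m\operatorname{tr}\Pi+O_{\mathbb P}(m^{-1/2}).$$
So the GD predictors have deterministic limits that do not depend on the law. The Euler error on $[0,T]$ is at most $C_T\tau$, uniformly in $m$. The interpolated limits are therefore Cauchy as $\tau\to0$. They define $\lambda^{\infty,L}$, with $\lambda^{\infty,L}(0)=0$, and $\lambda_\circ(\bar\theta)\to\lambda^{\infty,L}$ locally uniformly in probability.

**Step 2: Sufficiency.** Let $P_\ell$ and $Q_\ell$ be the coordinate projections onto the rows and the columns of $X_\ell$ that contain a large entry. Then $Y_\ell=X_\ell-X_\ell^\circ$ equals $P_\ell Y_\ell Q_\ell$. By Lemma 3.2 and (5.11),
$$\sigma:=1+\max_\ell\|Y_\ell\|_{\rm op}=o_{\mathbb P}(\log m).$$
Put $W^\circ_\ell=X_\ell^\circ+G_\ell$ and expand $\lambda_X-\lambda_\circ$. Each term is a product of $r\ge1$ factors $Y_\ell$ and $r+1$ *links*, of the forms
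$$B^\top W_L^\circ\cdots W_{\ell+1}^\circ P_\ell,\qquad Q_{\ell'}W^\circ_{\ell'-1}\cdots W^\circ_{\ell+1}P_\ell\quad(\ell<\ell'),\qquad Q_\ell W^\circ_{\ell-1}\cdots W_1^\circ A.$$
On balls, each link has a bounded differential for the Frobenius norm.

Evaluate the links along $\bar\theta$, and condition on the reference network. Each projection selects a given coordinate with probability at most $m^{-3/4}$, and projections from different layers are independent. So the outer links have mean square norm at most $Cm^{-3/4}$, and the inner ones at most $Cm\cdot m^{-3/2}$. The same bounds hold for their time derivatives. With high probability, all links are then at most $m^{-1/5}$ on $[0,T]$.

Set $\varrho=m^{-1/5}+\|\theta-\bar\theta\|$. While $\sigma\varrho\le1$, the links at $\theta$ are at most $C\varrho$. Hence $\lambda_X-\lambda_\circ$ and its differential are at most $C\sigma\varrho$, and $\dot\varrho\le C\sigma\varrho$. It follows that
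$$\varrho\le m^{-1/5}e^{C\sigma T}=m^{-1/5+o_{\mathbb P}(1)}.$$
So $\sigma\varrho\le1$ persists on $[0,T]$ with high probability, and the convergence follows.

**Step 3: The example.** Let $m_n=2^{2^n}$ and $y_n=R\sqrt{m_n}\log m_n$, where $R$ will be chosen at the end. Take $\zeta$ symmetric with $\mathbb P(|\zeta|=y_n)=m_n^{-2}$ for all large $n$. Place the remaining mass at two opposite points, chosen so that the variance is one. The tail is $O(x^{-4}\log^4x)$. Suppose, for a contradiction, that $\lambda^m\to\lambda^{\infty,L}$ uniformly on $[0,1]$ in probability.

Let $m=m_n$. With probability tending to $e^{-L}/2$, there is exactly one large entry, it belongs to $X_1$, and it equals $R\log m$. Condition on this event. The position $(i,j)$ of the entry is uniform and independent of the reference network, and
$$\lambda_X=\lambda_\circ+\sigma vu,\qquad u=A^\top e_j,\qquad v=B^\top W_L\cdots W_2e_i,$$
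where now $\sigma=R\log m+o(1)$. The constants below do not depend on $R$. By the energy identity, $\theta$, $\xi$, $u$ and $v$ are bounded on $[0,1]$ with high probability, and $\|\theta(t)-\theta(0)\|\le C\sqrt t$.

Since $u$ and $v$ depend on disjoint sets of parameters,
$$(\dot u,\dot v)=-\sigma\big(v\,\xi,\ \|\nabla v\|^2\,u\cdot\xi\big)-J(\theta)\xi,\qquad J=\mathrm d(u,v)\,(\mathrm d\lambda_\circ)^\top.\tag{6.1}$$
The map $J$ is Lipschitz on balls. Each entry of $J(\bar\theta(t))$, and of its time derivative, is the $i$-th or $j$-th coordinate of a vector of bounded norm that does not depend on $(i,j)$. Hence $\sup_{t\le1}\|J(\bar\theta(t))\|=O_{\mathbb P}(m^{-1/2})$.

Let $\omega=\|\nabla v(\theta(0))\|\le C$ and $w=(\omega u,v)$. We have $\omega^2\ge|X_L\cdots X_2e_i|^2$. The right side is at most $6^{2L}$, and its average over $i$ tends to $1$. So $\omega\ge1/2$ with probability bounded below. Also, $v(0)=O_{\mathbb P}(m^{-1/2})$, and $\sqrt m\,u(0)$ is a standard Gaussian vector independent of $(\omega,v(0))$. Put $\eta=-M\lambda_*$. For a suitable constant $\Gamma$, with probability bounded below,
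$$\omega\ge\tfrac12,\qquad\sup_{t\le1}\|J(\bar\theta(t))\|\le\frac\Gamma{\sqrt m},\qquad\frac1{\Gamma\sqrt m}\le|w(0)|\le\Gamma|w(0)\cdot\nu(\eta)|.$$

On this event, put $\varrho=m^{-1/2}+\|\theta-\bar\theta\|$. Comparing the two flows gives $\dot\varrho\le C\varrho+C\sigma|w|$. Therefore $\|J(\theta)\|\le C\varrho\le C(1+\sigma t)w^*$, and (6.1) yields
$$|\dot w-\sigma\omega H(\eta)w|\le C\sigma\big(|\xi(t)-\eta|+\sqrt t+\sigma^{-1}\big)w^*\quad\text{on }[0,1].$$
Take $\delta$ from Lemma 5.3 for the constant curve $\eta$ and $\varepsilon=|\eta|/2$. By the assumed convergence and the continuity of $\lambda^{\infty,L}$, there is $t_0>0$, independent of $R$, such that with high probability the right side is at most $\delta\sigma\omega w^*$ on $[0,t_0]$. The lemma gives
$$|w(t_0)|\ge\Gamma^{-2}m^{-1/2}\exp\big(\sigma|\eta|t_0/4\big)$$
with probability bounded below. For $R>2/(|\eta|t_0)$ this tends to infinity, which contradicts the boundedness of $w$. ∎
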